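# LIMITS OF GRAPH SELECTION IN LAPLACIAN-REGULARIZED COMPLETION OF RANDOM LOW-RANK MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much the choice of graph can improve matrix completion with a nuclear norm and a Laplacian penalty. The matrix is $N\times K$ of rank $r$, its rows are drawn uniformly from the unit sphere of its row space, and each entry is observed with probability $p$. The nonnegative edge weights and the regularization parameters may depend on the whole matrix, but not on the sampling pattern or the noise. Let $r\to\infty$, $p\to0$ and $\log(pN)/r\to R>0$, with bounded noise-to-signal ratio. With the Laplacian penalty alone, the normalized mean square error on the best graph tends to exactly $e^{-4R}$, the square of the error of the best imputation by component means. If $K=O(r)$, the nuclear norm improves this by at most a constant factor. In a second regime, where $r=o(N)$ and the expected sample size $n\ge2$ satisfies $n=o(rN)$ and $K\log^2n=o(r^3)$, the error exceeds $1/6$ for every graph and every tuning, with high probability.

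**Index Terms**—matrix completion, signal processing on graphs, lower bounds, quantization

## I. INTRODUCTION

In [1], Giménez-Febrer and Pagès-Zamora analyzed the completion of a low-rank matrix $Y$ with a nuclear norm penalty and the Laplacian quadratic form of a graph, a combination also used in [2]. Their error bound contains the term $\|LY\|_F$, where $L$ is the Laplacian, and they suggest reducing the error by selecting a graph on which $Y$ is smooth. They also use the null space of $L$ to initialize their proximal gradient (PG) algorithm. Graphs can indeed be fitted to data by minimizing $\|LY\|_F$ under degree constraints [3]. This raises the question of how accurate the estimate and its initialization become on the best possible graph.

Earlier guarantees fix the graph first. Upper bounds for a graph-weighted nuclear norm appear in [4], and minimax bounds over classes of smooth low-rank matrices appear in [5]. The difficulties of Laplacian interpolation in high dimension are described in [8], [9] for graphs built from local kernels, which leaves room for better graphs. Without any graph, an incoherent rank-$r$ matrix with larger dimension $N$ can be recovered from $O(rN\log^2N)$ noiseless entries [6]; see [7] for recent work on the logarithmic factor. We are not aware of an earlier lower bound that covers all graphs chosen with knowledge of $Y$. An information-theoretic argument cannot simply be reused here, because such a graph can encode $Y$.

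In this paper, we treat matrices with independent rows uniform on a sphere, and graphs that are independent of the sampling pattern and the noise. For large rank and sufficiently sparse sampling, we prove a lower bound for every graph and every tuning. For the Laplacian penalty alone, we find the exact limiting error when the number of samples per column is exponential in the rank and the sampling rate vanishes. The two results match up to a constant when the number of columns is proportional to the rank. Section II states the problem, Section III proves the bounds, and Section IV compares them with other ways of using a graph.

## II. MATRIX COMPLETION ON THE BEST GRAPH

Let $2\le r\le\min(N,K)$ and
$$Y=UV^T\in\mathbb R^{N\times K}.$$
Here $V\in\mathbb R^{K\times r}$ is any fixed matrix with orthonormal columns, and its rows are denoted by $v_l$. The rows $u_1,\dots,u_N$ of $U$ are independent and uniform on the unit sphere of $\mathbb R^r$. Thus $\|Y\|_F^2=N$ and $YY^T=UU^T$.

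Each entry belongs to the observed set $\Omega$ independently with probability $p$, and $n=pNK$. The matrix $X^\Omega$ agrees with $X$ on $\Omega$ and is zero elsewhere. The data are $M=(Y+\Delta)^\Omega$. The noise entries are independent of each other and of $(U,\Omega)$, with zero mean and finite variance, which may be zero.

A graph is given by a symmetric nonnegative matrix $A\in\mathbb R^{N\times N}$, and its Laplacian is $L=\operatorname{diag}(A\mathbf 1)-A$. For $\alpha,\beta\ge0$, the estimate of [1] is
$$\hat Y=\arg\min_X\ \tfrac12\|X^\Omega-M\|_F^2+\beta\|X\|_*+\alpha\operatorname{Tr}(X^TLX).\tag{1}$$
If there are several minimizers, we take the one of least Frobenius norm. The error is measured by
$$\mathrm{NMSE}=\mathbb E\|\hat Y-Y\|_F^2/N,$$
where the expectation is over $\Omega$ and $\Delta$, with $U,A,\alpha,\beta$ fixed. Hence $A,\alpha,\beta$ may be arbitrary functions of $Y$. By the Cauchy–Schwarz inequality,
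$$\mathbb E\langle Y,\hat Y\rangle\ge N\big(1-\sqrt{\mathrm{NMSE}}\big).\tag{2}$$
We write $y_l,\hat y_l,m_l$ for the columns of $Y,\hat Y,M$, and $S_l$ for the set of rows observed in column $l$. Logarithms are natural.

### A. Initialization by component means

The starting point $X_0$ of [1] keeps the observed entries and fills in the others by a least squares fit in the null space of $L$. This space is spanned by the indicators of the connected components. A missing entry is therefore replaced by the mean of the observed entries in its column and component. We use zero if there are none, and write $\mathrm{NMSE}_0$ for the error of $X_0$.

## III. ERROR ANALYSIS

The lower bounds use two properties of the rows. We state them as an assumption, and then verify them for the random model.

**Assumption 1.** *The rows of $U$ have unit norm, and the numbers $t,\psi,\zeta\ge0$ satisfy*
$$\|U^Tw\|_2\le t\|w\|_1+\psi\|w\|_2\quad\text{for all entrywise nonnegative }w,\tag{3}$$
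*and $\|U-\sigma Q\|_F\le\zeta\sqrt N$ for some $Q$ with orthonormal columns, where $\sigma=\sqrt{N/r}$.*

Inequality (3) says that an average of many rows has norm at most about $t$, however those rows are selected.

**Lemma 1.** *Let $\tau,\eta\in(0,1)$. With probability at least $1-e^{-r}$, inequality (3) holds with*
$$t=\frac{\tau}{1-\eta},\qquad \psi^2=\frac{8}{(1-\eta)^2}\Big(\frac Nr(1-\tau^2)^{(r-1)/2}+\log\frac9\eta\Big).$$
*The smallest admissible $\zeta$ satisfies $\mathbb E\zeta^2\le r/N$.*

*Proof.* Let $\xi=\langle u_1,\theta\rangle$ for a unit vector $\theta$. The variable $1-\xi^2$ has the $\mathrm{Beta}(\frac{r-1}2,\frac12)$ distribution, which gives the standard cap estimates
$$\mathbb P(\xi>y)\le(1-y^2)^{(r-1)/2},\qquad \mathbb P(\xi>y)=(1-y^2)^{r/2}e^{o(r)}.\tag{4}$$
The first holds for $y\in[0,1]$, and the second for fixed $y\in(0,1)$.

Put $\pi_0=(1-\tau^2)^{(r-1)/2}$ and $\chi=\frac{r-1}4(\xi-\tau)_+^2$. Since $1-(\tau+z)^2\le(1-\tau^2)(1-z^2)$ for $z\ge0$, we have $\mathbb P(\chi>y)\le\pi_0e^{-2y}$. Thus $\mathbb Ee^{\chi}\le1+\pi_0$.

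Take an $\eta$-net of the sphere with at most $(3/\eta)^r$ points. Markov's inequality and a union bound show that, with probability at least $1-e^{-r}$, every $\theta$ in the net satisfies
$$\sum_i(\langle u_i,\theta\rangle-\tau)_+^2\le\frac4{r-1}\Big(N\pi_0+r\log\frac9\eta\Big)\le(1-\eta)^2\psi^2.$$
Given $w\ge0$, some $\theta$ in the net has $(1-\eta)\|U^Tw\|_2\le\sum_iw_i\langle u_i,\theta\rangle$. This sum is at most $\tau\|w\|_1+(1-\eta)\psi\|w\|_2$, which proves (3).

Finally, let $Q$ be the polar factor of $U$. Comparing singular values gives $\|U-\sigma Q\|_F^2\le\sigma^{-2}\|U^TU-\sigma^2I\|_F^2$. The right side has expectation $\sigma^{-2}N(1-1/r)\le r$. □

For a vertex set $S$, let $P_S$ be the diagonal projection onto $S$. For $\mu>0$, define
$$G_S=\mu(\mu I+2\alpha L+P_S)^{-1},\qquad B_S=G_SP_S/\mu.$$

**Lemma 2.** *The matrices $G_S$ and $B_S$ are entrywise nonnegative, $0\preceq G_S\preceq I$, and $G_S\mathbf 1+B_S\mathbf 1=\mathbf 1$. Moreover,*
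$$G_\emptyset-G_S=\sum_{j\in S}g_jg_j^T$$
*for some entrywise nonnegative vectors $g_j$, depending on $S$, with $\|g_j\|_2\le1$.*

*Proof.* The matrix $\mu I+2\alpha L+P_S\succeq\mu I$ is strictly diagonally dominant with nonpositive off-diagonal entries, so its inverse is nonnegative. It maps $\mathbf 1$ to $\mu\mathbf 1+P_S\mathbf 1$, which gives the row sums. For $j\notin S$, the Sherman–Morrison formula gives
$$G_S-G_{S\cup\{j\}}=\frac{G_Se_je_j^TG_S}{\mu+(G_S)_{jj}}.$$
Adding vertices one at a time yields the decomposition. Each summand is at most $G_\emptyset\preceq I$. □

When $\beta=0$, we have $\hat y_l=B^0_{S_l}m_l$, where $B_S^0=\lim_{\mu\to0}B_S$. The matrices $B_S$ and $B_S^0$ have row sums at most one, and their columns outside $S$ vanish. Their expectations therefore have all entries at most $p$.

When $\beta>0$, the estimate need not be an average of the observations. The next lemma handles this by testing the optimality condition against a matrix built from the mean of $G_S$.

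**Lemma 3.** *Under Assumption 1, suppose that some graph and some $\alpha,\beta\ge0$ give $\mathrm{NMSE}\le\varepsilon^2$, where $0<\varepsilon\le1$. Put $x=\varepsilon^{1/2}(K/r)^{1/4}$ and $\omega=\psi\sqrt{pK/r}$. Then*
$$1-t\le(1+\sqrt2+t)\varepsilon+\sqrt2\,\zeta+(2+1/x)\,\omega+t\min\{x^2,2x\}.\tag{5}$$

*Proof.* If $\beta=0$, applying (3) to the rows of $\mathbb EB^0_{S_l}$ gives $\mathbb E\langle Y,\hat Y\rangle\le N(t+\psi\sqrt p)$. Then (5) follows from (2).

Let $\beta>0$, and set $\kappa=\varepsilon\sqrt{r/K}$ and $\mu=\beta/(\kappa\sigma)$. There is a subgradient $W$ of the nuclear norm at $\hat Y$ whose columns satisfy $(P_{S_l}+2\alpha L)\hat y_l+\beta w_l=m_l$. Adding $\mu\hat y_l$ to both sides gives
$$\hat y_l=B_{S_l}m_l+G_{S_l}(\hat y_l-\kappa\sigma w_l).\tag{6}$$

Let $\bar G=\mathbb EG_{S_l}$ and $\bar B=\mathbb EB_{S_l}$, which do not depend on $l$. Define
$$\Gamma=\big(I-(1-\kappa)\bar G\big)^{-1},\qquad s=\kappa\,\mathbf 1^T\Gamma\mathbf 1/N.$$
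The Neumann series shows that $\Gamma$ is symmetric and nonnegative, with row sums and spectral norm at most $1/\kappa$. In particular, $0\le s\le1$. Equation (6) can be rewritten as
$$\Gamma^{-1}\hat y_l=B_{S_l}m_l+\kappa\bar G(\hat y_l-\sigma w_l)+(G_{S_l}-\bar G)(\hat y_l-\kappa\sigma w_l).$$
Let $F$ have columns $(G_{S_l}-\bar G)\Gamma y_l$, so that $\mathbb EF=0$. We take the inner product with $\Gamma y_l$, sum over $l$, and take expectations:
$$\mathbb E\langle Y,\hat Y\rangle=\langle U,\Gamma\bar BU\rangle+\mathbb E\langle\kappa\bar G\Gamma U,(\hat Y-\sigma W)V\rangle+\mathbb E\langle F,\hat Y-Y-\kappa\sigma W\rangle.\tag{7}$$

*First term.* The matrix $Z=\Gamma\bar B$ has entries in $[0,p/\kappa]$, and
$$Z\mathbf 1=\Gamma(I-\bar G)\mathbf 1=\mathbf 1-\kappa\Gamma\bar G\mathbf 1\le\mathbf 1.$$
Each row of $Z$ thus has Euclidean norm at most $\sqrt{p/\kappa}$. Since $\Gamma\bar G\ge\Gamma-I$ entrywise, we also have $\mathbf 1^TZ\mathbf 1\le N(1-s+\kappa)$. Applying (3) to each row, and using $\psi\sqrt{p/\kappa}=\omega/x$, gives
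$$\langle U,ZU\rangle\le N\big(t(1-s+\kappa)+\omega/x\big).\tag{8}$$

*Second term.* Write $|X|=(X^TX)^{1/2}$. A subgradient satisfies $W^T\hat Y=|\hat Y|$ and $W^TW\preceq I$. Hence $(\hat Y-\sigma W)^T(\hat Y-\sigma W)\preceq(|\hat Y|-\sigma I)^2$, and
$$\|(\hat Y-\sigma W)V\|_F\le\big\||\hat Y|-\sigma VV^T\big\|_F\le\sqrt2\,\|\hat Y-\sigma QV^T\|_F.$$
The last step is the Araki–Yamagami inequality [14], which states that $\||X|-|X'|\|_F\le\sqrt2\|X-X'\|_F$ for any matrices of equal size. Since $\kappa\bar G\Gamma$ has spectral norm at most one, the second term of (7) is at most $\sqrt2(\varepsilon+\zeta)N$.

*Third term.* A variance is at most the second moment about any point, and $0\preceq G_\emptyset-G_S\preceq I$. Therefore
$$\mathbb E\|F\|_F^2\le\sum_l\mathbb E\|(G_\emptyset-G_{S_l})\Gamma y_l\|_2^2\le\operatorname{Tr}\big(U^T\Gamma(G_\emptyset-\bar G)\Gamma U\big)=\mathbb E\sum_{j\in S_1}\|U^T\Gamma g_j\|_2^2.$$
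The vectors $\Gamma g_j$ are nonnegative. As $G_\emptyset-\bar G\preceq\Gamma^{-1}$, they satisfy
$$\mathbb E\sum_j\|\Gamma g_j\|_1^2=\mathbf 1^T\Gamma(G_\emptyset-\bar G)\Gamma\mathbf 1\le\frac{sN}\kappa,\qquad \mathbb E\sum_j\|\Gamma g_j\|_2^2\le\frac{pN}{\kappa^2}.$$
By (3) and Minkowski's inequality,
$$(\mathbb E\|F\|_F^2)^{1/2}\le\sqrt N\big(t\sqrt{s/\kappa}+\psi\sqrt p/\kappa\big).$$
Also $\kappa\sigma\|W\|_F\le\kappa\sigma\sqrt K=\varepsilon\sqrt N$, so $\hat Y-Y-\kappa\sigma W$ has root mean square norm at most $2\varepsilon\sqrt N$. The third term of (7) is thus at most $N(2tx\sqrt s+2\omega)$.

Combining the three bounds with (2), we obtain
$$1-\varepsilon\le t+t\kappa+t(2x\sqrt s-s)+\sqrt2(\varepsilon+\zeta)+(2+1/x)\omega.$$
Now $\kappa\le\varepsilon$, and $2x\sqrt s-s\le\min\{x^2,2x\}$ for $s\in[0,1]$. This proves (5). □

We can now bound the error for all graphs and all tunings at once.

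**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $r\ge C$, $n\ge2$ and $D=n^{-2/(r-7)}$, and suppose that $n\le cD^4rN$. With probability at least $1-e^{-r}-Cr/(D^2N)$ over $U$, every graph and all $\alpha,\beta\ge0$ satisfy*
$$\mathrm{NMSE}\ge c\,D^2\min\Big\{1,\ \frac{r}{K(1-D)^2}\Big\}.\tag{9}$$

*Proof.* Apply Lemma 1 with $\tau^2=1-D$ and $\eta=D/4$, and put $g=1-t$. Using $\tau\le1-D/2$, $nD^{(r-1)/2}=D^3$ and $\log(36/D)\le4/D$, we get
$$g\ge\frac D4,\qquad t^2\le2(1-D),\qquad \omega^2\le15\Big(\frac{D^3}{r^2}+\frac{4n}{DrN}\Big).\tag{10}$$
For suitable $c$ and $C$, this gives $\omega^2\le g^3/800$. By Markov's inequality, $\zeta\le g/20$ except with probability $6400r/(D^2N)$.

Suppose that $\mathrm{NMSE}\le\varepsilon^2$, where
$$\varepsilon=\frac g{50}\min\Big\{1,\frac{\sqrt{r/K}}{t^2}\Big\}.$$
Then $g/50\le x^2\le g/(50t^2)$. The first three terms on the right of (5) are at most $0.07g$, $0.08g$ and $0.33g$. If $t\ge1/2$, the last term is at most $tx^2\le0.04g$. Otherwise $g>1/2$, and it is at most $2tx\le2\sqrt{g/50}\le0.4g$.

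Thus (5) gives $g\le0.88g$, a contradiction. Hence $\mathrm{NMSE}>\varepsilon^2$, and (9) follows from (10). □

**Corollary 1.** *Along any sequence of problems with $n\ge2$, $r=o(N)$, $n=o(rN)$ and $K\log^2n=o(r^3)$, with probability tending to one, $\mathrm{NMSE}>1/6$ for every graph and all $\alpha,\beta\ge0$.*

*Proof.* Since $K\ge r$, we have $r\to\infty$ and $1-D\le2\log n/(r-7)\to0$. By (10), the quantities $t$, $\omega$ and $t(K/r)^{1/4}$ tend to zero. Also $\zeta\to0$ in probability. For $\varepsilon=0.41$, inequality (5) would read $1\le0.41(1+\sqrt2)+o(1)$, which eventually fails. Finally, $0.41^2>1/6$. □

In this regime, no choice of graph and no sharper analysis of (1) can turn the bound of [1] into a guarantee of small error. This is so even without noise.

When the number of samples is exponential in the rank, the graph does help, however small $p$ is. The next theorem gives the exact gain for the initialization and for the Laplacian penalty.

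**Theorem 2.** *Let $r\to\infty$, $p\to0$ and $\log(pN)/r\to R\in(0,\infty)$. Suppose that the noise variances are at most $\nu/K$ for a fixed $\nu$. Then, in probability over $U$,*
$$\inf_{A}\mathrm{NMSE}_0\to e^{-2R},\qquad \inf_{A,\alpha}\mathrm{NMSE}\big|_{\beta=0}\to e^{-4R}.\tag{11}$$
*If also $K\le br$ for a fixed $b$, there is a universal $c'>0$ such that, with probability tending to one,*
$$\frac{c'}b\,e^{-4R}\le\inf_{A,\alpha,\beta}\mathrm{NMSE}\le e^{-4R}+o(1).\tag{12}$$

*Proof.* Fix $\tau$ with $1-\tau^2<e^{-2R}$, a small $\eta>0$, and a large $h\ge1$. By Lemma 1, inequality (3) holds with probability tending to one, with $t=\tau/(1-\eta)$ and $\psi^2p\to0$. We prove the two lower bounds on this event, and then construct graphs that attain them.

*Lower bound for $\beta=0$.* We use the random walk interpretation of Laplacian interpolation, as in [10]. Let a walk jump from $i$ to $j$ at rate $2\alpha A_{ij}$, and be killed at rate one while in $S=S_l$. Then $(B_S^0)_{ij}$ is the probability that the walk started at $i$ is killed at $j$.

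Draw an independent set $S'$ that contains each vertex with probability $hp$. Let $H_{ij}$ be the probability that the unkilled walk from $i$ first enters $S'$ at $j$, counting time zero. The matrix $HB_S^0$ describes the same walk when killing starts only upon entering $S'$.

The two outcomes agree unless the path visits $S$ strictly before $S'$. Conditionally on the unkilled path, its distinct vertices belong to the two sets independently, so this event has probability at most $1/h$. Each row of $B_S^0-HB_S^0$ therefore has expected $\ell_1$ norm at most $2/h$. Put $\bar B=\mathbb EB_S^0$. Since $H$ is independent of $S$,
$$\mathbb E\langle Y,\hat Y\rangle=\langle U,\bar BU\rangle\le\frac{2N}h+\mathbb E\sum_{j\in S'}\langle U^THe_j,\,U^T\bar B^Te_j\rangle.$$

By (3), $\|U^T\bar B^Te_j\|_2\le t+\psi\sqrt p$. The row sums of $H$ are at most one, so $\sum_j\|He_j\|_1\le N$ and $\sum_j\|He_j\|_2\le\sqrt{|S'|N}$. A second use of (3) gives
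$$\frac1N\mathbb E\langle Y,\hat Y\rangle\le\frac2h+(t+\psi\sqrt p)\big(t+\psi\sqrt{hp}\big).$$
By (2), $\sqrt{\mathrm{NMSE}}\ge1-t^2-2/h-o(1)$, uniformly over $A$ and $\alpha$. We now let $h\to\infty$ and $t^2\downarrow1-e^{-2R}$.

*Lower bound for $X_0$.* Let $i$ lie in a component $T$. By symmetry, the conditional mean of $(X_0)_{il}$ given $(i,l)\notin\Omega$ is $a_T\sum_{j\in T\setminus\{i\}}Y_{jl}$ for some $a_T\in[0,p]$. Put $z_T=\frac{a_T}{1+a_T}\sum_{j\in T}u_j$. The expected squared error of row $i$ is then at least
$$(1-p)(1+a_T)^2\|u_i-z_T\|_2^2.$$
If $|T|\le1/(hp)$, then $\|z_T\|_2\le1/h$, so $\|u_i-z_T\|_2^2\ge1-2/h$. Otherwise, (3) shows that the mean row of $T$ has norm at most $t+\psi\sqrt{hp}$. The average of $\|u_i-z_T\|_2^2$ over $T$ is then at least $1-t^2-o(1)$. The same limits in $h$ and $t$ give the lower bound $e^{-2R}$.

*Random quantizers.* The constructions combine random covering of the sphere [11] with hubs similar to the anchors of [12]. That averaging random partitions can square their approximation error is known from random forests [13].

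Fix $R'\in(0,R)$, and draw $k=\lceil e^{R'r}\rceil$ independent uniform points on the sphere. Let $z(u)$ be the point nearest to $u$, and let $q(u)$ be the centroid of its Voronoi cell under the uniform measure. For a uniform $u$, put $d=\mathbb E\|u-q(u)\|_2^2$. The centroid property gives
$$1-d=\mathbb E\langle u,q(u)\rangle=\mathbb E\|q(u)\|_2^2,\qquad \sqrt{1-d}\ge\mathbb E\langle q(u),z(u)\rangle=\mathbb E\langle u,z(u)\rangle.$$
If $y>0$ and $1-y^2>e^{-2R'}$, then (4) implies that $\langle u,z(u)\rangle>y$ with probability tending to one. Hence $\limsup d\le e^{-2R'}$.

Orthogonal invariance gives $\mathbb E[q(u)\mid u]=(1-d)u$. Thus $r$ independent copies $q_1,\dots,q_r$ satisfy
$$\mathbb E\Big\|u-\frac1r\sum_{a=1}^rq_a(u)\Big\|_2^2\le d^2+\frac1r.\tag{13}$$

The centroids can be estimated from the observations. Fix a row $i$ and a set of $N_0\ge\lfloor N/r^3\rfloor$ other rows. Let $J_l$ count those that lie in the cell of $u_i$ and are observed in column $l$. Let $\bar M_l$ be the mean of their observations, or zero if $J_l=0$.

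For a cell of measure $\pi$, the count $J_l$ is binomial with parameters $N_0$ and $p\pi$, so $1/(J_l+1)$ has mean at most $1/(N_0p\pi)$. Given the count, the corresponding rows are independent and uniform in the cell. The mean square error of $\bar M_l$ as an estimate of $\langle q(u_i),v_l\rangle$ is then at most $2(\|v_l\|_2^2+\nu/K)/(J_l+1)$. Averaging also over the cell of $u_i$ gives
$$\mathbb P(J_l=0)\le\frac k{pN_0},\qquad \sum_l\mathbb E\big(\bar M_l-\langle q(u_i),v_l\rangle\big)^2\le\frac{2(r+\nu)k}{pN_0}.\tag{14}$$
Both bounds are exponentially small in $r$.

*Graph for $X_0$.* Make the vertices in each cell of $q$ a clique. Observed entries contribute at most $p\nu$ to $\mathrm{NMSE}_0$. By (14) with $N_0=N-1$, the other entries contribute at most $d+o(1)$, on average over $U$ and $q$.

*Graph for $\beta=0$.* Reserve $r$ disjoint sets of $N_0=\lfloor N/r^3\rfloor$ vertices. Split the $a$-th set according to the cells of $q_a$, and call the nonempty pieces hubs. Make each hub a clique with edge weight $1/\delta$. For every unreserved vertex $i$ and every $a$, join $i$ with weight $\delta$ to one vertex of the hub in its $q_a$-cell, if that hub exists. Take $\alpha=1/2$.

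Fix the data and let $\delta\to0$. The vector $\hat y_l=B^0_{S_l}m_l$ is bounded entrywise by $\|m_l\|_\infty$ and solves $(P_{S_l}+L)\hat y_l=m_l$. Comparison with the zero vector gives $\hat y_l^TL\hat y_l\le\|m_l\|_2^2$, so the variation within each hub tends to zero. Summing the equations over a hub shows that its observed residuals sum to $O(\delta)$. Consequently:

- on a hub with an observation, $\hat y_l$ tends to the mean of that hub's observations;
- at an observed unreserved vertex, it tends to the observation;
- at an unobserved unreserved vertex with neighbors, it equals their average.

Given $U$, the graph and $\Omega$, every entry in column $l$ has mean square error at most $4\|v_l\|_2^2+\nu/K$. Reserved rows therefore contribute at most $(4r+\nu)/r^2$ to the NMSE. Entries for which one of the $r$ required hubs is absent or unobserved contribute at most $(4r+\nu)rk/(pN_0)$ on average. Observed unreserved entries contribute at most $p\nu$ in the limit. All three quantities tend to zero.

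Every remaining entry tends to the average of $r$ sample means of the form in (14). By (13), (14) and dominated convergence, the expected NMSE is at most $d^2+o(1)$ when $\delta$ is small enough for each $r$.

Letting $R'\uparrow R$, the expectations of the two infima in (11) have upper limits at most $e^{-2R}$ and $e^{-4R}$. The infima are nonnegative and obey the matching lower bounds with probability tending to one, so (11) follows.

Finally, if $K\le br$, then $D\to e^{-2R}$, $n/(rN)\to0$ and $r/N\to0$. Theorem 1 and (11) give (12). □

Under the conditions of Theorem 2, solving (1) with $\beta=0$ squares the error of the initialization, when each uses its own best graph. For $K=O(r)$, the nuclear norm cannot change the exponent $4R$.

## IV. COMPARISON RESULTS

The lower bounds come from the way (1) uses the graph, since a graph with nonnegative weights can describe the column space exactly. Let $N>r+1$, and let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1$ and the columns of $U$. The matrix $A=\mathbf 1\mathbf 1^T+\Pi$ is nonnegative, and its Laplacian is
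$$L=(N+1)I-\mathbf 1\mathbf 1^T-\Pi.$$
The eigenvalues are $0$ and $N$ on the range of $\Pi$, and $N+1$ on its complement. Every column of $Y$ is thus bandlimited to the lowest $r+1$ frequencies. Almost surely, any $r+1$ rows of $U$ are affinely independent. A least squares fit on these frequencies then recovers every noiseless column that has at least $r+1$ observations.

For example, take $r=\lceil\log^2N\rceil$ and $K=\lceil\log^3N\rceil$, without noise. The bandlimited fit recovers $Y$ with high probability from $O(\log^5N)$ entries. By Corollary 1, estimate (1) has NMSE above $1/6$ on every graph whenever $2\le n=o(N\log^2N)$. For incoherent $V$, nuclear norm minimization with no graph already succeeds from $O(N\log^4N)$ entries [6].

These results do not conflict with the gains reported in [1] for temperature data. Assumption 1 with small $t$ and moderate $\psi$ excludes large groups of similar rows, which such data can be expected to contain. The results show that low rank alone does not guarantee that a useful graph exists.

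Three questions remain open: whether the factor depending on $K$ in (9) is necessary, what the exact constant in (12) is, and what happens when the graph or the parameters are fitted to the same observations used in (1).
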